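\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AUL}{\mathrm{AUL}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\nP}{n_{\mathrm{P}}}
\newcommand{\ltag}{\lambda_{\mathrm{tag}}}
\newcommand{\lopt}{\lambda_{\mathrm{opt}}}

\title{The Value of Hidden Positives: Exact Optimal AUL and Iterated Tagging for Extremely Imbalanced Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Positive Unlabeled (PU) learning, an extremely imbalanced unlabeled set may hide many more positives than were ever labeled. We determine what they are worth for two Gaussian classes with unknown means and an unknown common covariance. The dimension $d$ grows, the squared class separation tends to a constant $\Delta$, and the fraction $\theta$ of positives among the $n$ unlabeled samples tends to zero at any rate. Both $n\theta^2$ and the number of labeled positives are proportional to $d$. Firstly, we compute the limit of the minimax AUL (area under the lift), outside countably many values of $\lim n\theta^2/d$. If this limit is written as $\Phi(\sqrt{\lambda/2})$, the unlabeled samples are worth exactly $n\theta^2(e^\lambda-1-\lambda)$ labeled positives. The class prior need not be known.

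Secondly, we give a polynomial-time training method based on repeated probabilistic tagging, and compute its limiting AUL. With at least $\max\{1/4,1/\Delta\}\,d$ labeled positives, it approaches the best AUL of all methods. Without this condition, and outside the same exceptional values, it approaches the best AUL of all methods that read the unlabeled data through $o(d)$ matrix--vector products. When labels are scarce, its benefit has a sharp threshold.
\end{abstract}

\section{Introduction}
Positive unlabeled (PU) learning builds a decision function from some positive samples and a pool of samples of unknown class. In fraud detection, marketing and fault diagnosis, positives form a tiny fraction of the pool. The pool is so large, however, that it can still contain most of the positives in the data.

Jiang, Li, Wang, Wang and Wang \cite{jiang} studied this situation from the sides of evaluation and training. For evaluation they proposed the area under the lift curve (AUL), which can be estimated without the class prior. For training they proposed ProbTagging, which gives random positive tags to unlabeled samples that resemble known positives and averages the resulting models. Their experiments suggest that, under extreme imbalance, recovering hidden positives works better than minimizing a risk estimator. This leaves a basic question open. The tags are inferred from the labeled positives, and almost all positive tags may be wrong. How much can any method gain from the hidden positives, and does tagging obtain this gain?

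We answer the question for two Gaussian classes with unknown means and an unknown common covariance. Let $d$ be the dimension, $n$ the number of unlabeled samples, and $\theta\to0$ the fraction of positives among them. Suppose that there are about $\alpha d$ labeled positives, that $n\theta^2/d\to\beta$, and that the squared Mahalanobis distance between the classes tends to $\Delta$. For given $\alpha$ and $\Delta$, the optimality statements below exclude at most countably many values of $\beta$.

Our first result is that the minimax AUL converges to $\Phi(\sqrt{\lopt/2})$, where $\Phi$ is the normal distribution function and $\lopt$ maximizes
\[
\alpha\lambda+\beta\Big(e^\lambda-1-\lambda-\frac{\lambda^2}{2}\Big)+\frac{\lambda}{\Delta}+\log\Big(1-\frac{\lambda}{\Delta}\Big).
\]
The stationarity condition says that the pool acts as $n\theta^2(e^{\lambda}-1-\lambda)$ additional labeled positives. Each of the $n\theta$ hidden positives is therefore worth order $\theta$ labels, with a coefficient that grows exponentially in the quality of the model.

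Our second result concerns a method that we call \emph{iterated tagging}. It keeps the random tags and the averaging of ProbTagging, recomputes the similarity in each round, and discards the part of the tags that earlier rounds explain. It is given neither the prior nor the covariance. Its AUL is described by the first stationary point of the same function, and so it is optimal whenever $\alpha\ge\max\{1/4,1/\Delta\}$. For every $\alpha$, no method using $o(d)$ matrix--vector products with the unlabeled data does better. For small $\alpha$ there is a sharp threshold at $\alpha\beta\Delta^4=1/2$. Below it, tagging at most doubles the effective number of labels. Above it, tagging nearly reaches the AUL of an oracle that knows the distribution. In contrast, ridge-penalized convex Lipschitz risk minimizers on whitened features gain nothing from the hidden positives, as long as their solutions stay bounded and away from zero.

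Section \ref{sec:background} fixes the model and reviews earlier work. Section \ref{sec:opt} determines the optimal AUL. Section \ref{sec:tag} designs and analyzes iterated tagging, Section \ref{sec:compare} compares it with other methods, and Section \ref{sec:conclusion} concludes.

\section{Background and Related Work}\label{sec:background}
This section gives the model and the notation, and then describes the closest earlier results and the tools that we borrow.

\subsection{Problem Settings}
Let $\gamma=N(0,I_d)$. A sample with label $y\in\{0,1\}$ is
\begin{equation}\label{eq:model}
x=\nu+\Sigma^{1/2}(y\mu+z),\qquad z\sim\gamma,
\end{equation}
where $\nu,\mu\in\R^d$ and $\Sigma\succ0$ are unknown. We observe $\nP$ positive samples and $n$ unlabeled samples with Bernoulli$(\theta)$ labels, all independent. The unlabeled samples are the rows of $X\in\R^{n\times d}$, and $y$ also denotes the vector of their labels. Throughout, $d\to\infty$ and
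\begin{equation}\label{eq:regime}
\theta\to0,\qquad \nP/d\to\alpha,\qquad n\theta^2/d\to\beta,\qquad |\mu|^2\to\Delta,
\end{equation}
with $\alpha,\beta,\Delta\in(0,\infty)$. We fix the sequences $\theta,\nP,n$, and call any sequence $(\nu,\Sigma,\mu)$ with $|\mu|^2\to\Delta$ \emph{admissible}. Note that $\sqrt{d/n}$ has order $\theta$ and that $d=o(n\theta)$.

For a decision function $g$, a fresh positive sample $x$ and a fresh unlabeled sample $x'$, the population AUL is
\[
\AUL(g)=\Pr[g(x)>g(x')]+\tfrac12\Pr[g(x)=g(x')].
\]
It differs from the AUC by at most $\theta/2$, so all our results also hold for the AUC. Define
\begin{gather*}
\sA(\lambda)=\Phi\big(\sqrt{\lambda/2}\big),\qquad \kappa(\lambda)=e^\lambda-1-\lambda,\qquad \xi(\lambda)=\kappa(\lambda)-\lambda^2/2,\\
\Lambda(a)=\Delta-\frac1{a+1/\Delta},\qquad
\Psi_a(\lambda)=a\lambda+\beta\xi(\lambda)+\frac\lambda\Delta+\log\Big(1-\frac\lambda\Delta\Big),\quad 0\le\lambda<\Delta.
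\end{gather*}
An oracle attains $\sA(\Delta)$. If $\nu$ and $\Sigma$ are known, estimating $\mu$ from the mean of $ad$ labeled positives attains $\sA(\Lambda(a))$. The sequence
\begin{equation}\label{eq:recursion}
\lambda_0=0,\qquad \lambda_{t+1}=\Lambda\big(\alpha+\beta\kappa(\lambda_t)\big)
\end{equation}
increases strictly to the smallest fixed point, denoted by $\ltag$. Since $\xi'=\kappa$, the derivative $\Psi_\alpha'(\lambda)$ has the sign of $\Lambda(\alpha+\beta\kappa(\lambda))-\lambda$. Thus $\ltag$ is the first stationary point of $\Psi_\alpha$.

We call $(\alpha,\beta,\Delta)$ \emph{regular} if $\Psi_\alpha$ has a unique maximizer $\lopt$ and $\Psi'_\alpha$ changes sign at $\ltag$. For given $\alpha$ and $\Delta$, all but countably many $\beta$ are regular. Indeed, the maximizer is unique wherever the convex function $\beta\mapsto\max\Psi_\alpha$ is differentiable. Moreover,
\begin{equation}\label{eq:b}
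\Psi_\alpha'(\lambda)=\kappa(\lambda)\big(\beta-\beta_*(\lambda)\big),\qquad
\beta_*(\lambda)=\frac{\lambda-\lambda_1}{(\Delta-\lambda)(\Delta-\lambda_1)\kappa(\lambda)},
\end{equation}
and the analytic function $\beta_*$ has countably many critical values.

Let $c=\theta(1-\theta)$. Every model \eqref{eq:model} is an affine image of a \emph{standardized model}
\begin{equation}\label{eq:standard}
x\sim N\big((y-\theta)\mu,\ I-c\mu\mu^\top\big),
\end{equation}
in which the unlabeled population has mean $0$ and covariance $I$. Standardizing changes $|\mu|$ by a factor $1+O(\theta)$.

We write $\Pi_E$ and $\Pi_E^\perp$ for the projections onto a subspace $E$ and its orthogonal complement. Constants $C$ do not depend on $d$. We use the standard fact that the sample mean and covariance of $N\ge d$ independent copies of a sub-Gaussian vector have errors $O_P(\sqrt{d/N})$ in Euclidean and operator norm \cite{vershynin}.

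\subsection{PU Learning}
Common training methods reweight the unlabeled samples \cite{elkan}, or minimize an estimator of the classification risk \cite{kiryo} or of the AUC risk \cite{sakai}. Their theory bounds the excess risk up to constants and logarithms \cite{sakai,coudray}. Such bounds do not separate methods when $\nP$ is proportional to $d$. The evidence for ProbTagging in \cite{jiang} is experimental.

\subsection{Unlabeled Data in Gaussian Mixtures}
In fixed dimension, the value of unlabeled samples is a classical subject \cite{oneill,castelli}, and \cite{rare} studies the EM algorithm with a rare class. The result closest to ours is the exact Bayes risk of Lelarge and Miolane \cite{lelarge}. They treat balanced classes with known spherical covariance and $n$ proportional to $d$, and note that their technique allows unequal class sizes. Self-training and message passing for spherical mixtures are analyzed in \cite{oymak,takahashi,gu}. The replica analysis of \cite{takahashi} finds that imbalance harms naive self-training. In our setting the prior vanishes, $n/d$ diverges, and there are order $d^2$ nuisance parameters.

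An unknown covariance removes the information in second moments, as in \cite{dks,davis}. Accordingly, $\Psi_a$ has the form of a spiked tensor potential \cite{lesieur} containing every order from three upward. A threshold for side information in tensor estimation appears in \cite{richard}, and exponential weights for finding a small hidden set appear in \cite{deshpande}. Message passing is known to be optimal among first order methods with a bounded number of steps \cite{celentano,wu}, and among low-degree polynomials in the spiked Wigner model \cite{fu}. Logarithmic matrix--vector lower bounds for principal components are proved in \cite{simchowitz}.

Our proofs use adaptive interpolation \cite{barbier}, the identities of the Gaussian channel \cite{guo,elalaoui}, Gaussian conditioning \cite{bolthausen,bayati} with orthogonalized iterates as in \cite{wu}, and the information bound on adaptive selection of \cite{russo}.

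\section{Optimal AUL without Class Prior Knowledge}\label{sec:opt}
The following theorem identifies the limit of the minimax AUL. Decision functions are arbitrary and need not be linear.

\begin{theorem}\label{thm:opt}
Assume \eqref{eq:model} and \eqref{eq:regime}, with $(\alpha,\beta,\Delta)$ regular.
\begin{enumerate}
\item[(a)] For every training method there is an admissible sequence on which $\limsup\E\,\AUL(g)\le\sA(\lopt)$. This holds even if the method knows $\theta$, $\Delta$, and the mean and covariance of the unlabeled population.
\item[(b)] For every $\epsilon>0$ there is an exponential-time method, whose only inputs are the data and a small constant, such that $\Pr[\AUL(g)\ge\sA(\lopt)-\epsilon]\to1$ on every admissible sequence.
\end{enumerate}
\end{theorem}

We first reduce the AUL to the length of a posterior mean, and then compute this length. Both steps take place in the standardized model with a random $\mu$.

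\subsection{From Decision Functions to Posterior Means}
Let $B$ be an independent Brownian motion in $\R^d$, and put $Y_a=ad\mu+\sqrt d\,B_a$ for $a\ge0$. This observation plays the role of the sum of $ad$ labeled positives. Given data $D$ and $Y_a$, let $\langle\cdot\rangle$ be the posterior average, $m_a$ the posterior mean and $V_a$ the posterior covariance of $\mu$. Let $R=\mu_1^\top\mu_2$ for two independent posterior draws.

The standard filtering identities \cite{guo,elalaoui} state that $\tilde B_a=(Y_a-d\int_0^a m_{a'}\,\dd a')/\sqrt d$ is a Brownian motion, that $\dd m_a=\sqrt d\,V_a\,\dd\tilde B_a$, and that the mutual information satisfies
\begin{equation}\label{eq:immse}
\frac{\partial}{\partial a}I(\mu;D,Y_a)=\frac d2\,\E\big(|\mu|^2-|m_a|^2\big).
\end{equation}
In particular $\partial_a\E|m_a|^2=d\,\E\tr V_a^2$. Whenever $|\mu|^2\le2\Delta$, we therefore have
\begin{equation}\label{eq:thermal}
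\int_0^\infty\E\tr V_a^2\,\dd a\le\frac{2\Delta}d,\qquad
\big\langle(R-|m_a|^2)^2\big\rangle=\tr V_a^2+2m_a^\top V_am_a\le C\sqrt{\tr V_a^2}.
\end{equation}

\begin{lemma}\label{lem:rank}
Suppose that $|\mu|^2\le2\Delta$. For every fixed $\epsilon>0$ and every $g$ computed from $D$,
\[
\E\,\AUL(g)\le\Phi\big(\E|m_\epsilon|/\sqrt2\big)+o(1).
\]
\end{lemma}
\begin{proof}
Choose $a\le\epsilon$ with $\E\tr V_a^2\le2\Delta/(\epsilon d)$. At a cost $O(\theta)$ in total variation, replace the fresh positive sample by a draw from $N(\mu,I)$ and the fresh unlabeled sample by a draw from $\gamma$. Given $(D,Y_a)$, they are independent, with laws $\langle N(\mu,I)\rangle$ and $\gamma$. The squared $L^2(\gamma)$ distance between the densities of $\langle N(\mu,I)\rangle$ and $N(m_a,I)$ is
\[
\langle e^R\rangle-2\langle e^{\mu^\top m_a}\rangle+e^{|m_a|^2}.
\]
Its expectation tends to zero by \eqref{eq:thermal}, since $\mu^\top m_a$ has posterior variance $m_a^\top V_am_a$. By the Neyman--Pearson lemma, the largest AUC for $N(m_a,I)$ against $\gamma$ is $\Phi(|m_a|/\sqrt2)$. Finally, $\Phi$ is concave on $[0,\infty)$ and $\E|m_a|\le\E|m_\epsilon|$.
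\end{proof}

\subsection{Length of the Posterior Mean}
Now let $\mu$ be uniform on a sphere whose squared radius tends to $\Delta$. All estimates are uniform in the radius, so we write $|\mu|^2=\Delta$. Let $L_\mu$ be the density of an unlabeled sample with respect to $\gamma$. It depends on $x$ only through $s=\mu^\top x$. Expanding \eqref{eq:standard} in $\theta$ gives
\begin{equation}\label{eq:L}
|L_\mu-1-\theta f_\mu|\le C\theta^2e^{C|s|},\qquad \log L_\mu\ge-C\theta(1+s^2),
\end{equation}
where $f_\mu=e^{s-\Delta/2}-1-s-(s^2-\Delta)/2$. The remainder has this size because both components have covariance at most $I$. The second inequality follows by keeping only the negative component. The function $f_\mu$ is $e^{s-\Delta/2}$ with its Hermite terms of degrees $0,1,2$ removed, so
\begin{equation}\label{eq:xi}
\E_\gamma[f_{\mu_1}f_{\mu_2}]=\xi(\mu_1^\top\mu_2).
\end{equation}

\begin{lemma}\label{lem:overlap}
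When $D$ consists of $k$ unlabeled samples, put $q(a,k)=\E|m_a|^2$ and $\omega(a,k)=\E\langle|R-q(a,k)|\rangle$.
\begin{enumerate}
\item[(i)] For every fixed $\bar a$, $\int_0^{\bar a}\omega(a,k)\,\dd a\to0$ uniformly in $k\le n$.
\item[(ii)] For every $a>0$, all limit points of $q(a,n)$ lie between the smallest and the largest maximizer of $\Psi_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Integrating $\mu'$ against the prior, define
\[
Z(a,k)=\int e^{\mu'^\top Y_a-ad\Delta/2}\prod_{i\le k}L_{\mu'}(x_i)\,\dd\mu',\qquad F(a,k)=\frac2d\,\E\log Z(a,k).
\]
It\^o's formula gives
\begin{equation}\label{eq:ito}
\dd\log Z=\tfrac d2|m_a|^2\,\dd a+\sqrt d\,m_a^\top\dd\tilde B_a.
\end{equation}
Hence $\partial_aF=q$, which lies in $[0,\Delta]$ and is nondecreasing in $a$.

(i) We claim that $\operatorname{Var}\log Z=O(d)$ for bounded $a$. By symmetry we may condition on $\mu$. Deleting sample $i$ changes $\log Z$ by $\log\langle L_{\mu'}(x_i)\rangle$, where the average is taken without that sample. By \eqref{eq:L} and Jensen's inequality, this change lies between $-C\theta\langle1+s^2\rangle$ and $C\theta\langle e^{C|s|}\rangle$, with $s=\mu'^\top x_i$. Its second moment is thus $O(\theta^2)$. Also, $\log Z$ is $\sqrt{ad\Delta}$-Lipschitz in the standard Gaussian vector $B_a/\sqrt a$. The Efron--Stein and Gaussian Poincar\'e inequalities prove the claim.

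By \eqref{eq:ito}, the average of $|m_{a'}|^2$ over $a'\in[a,a+\eta]$ then has standard deviation $O(1/(\eta\sqrt d))$. Since $m_a$ is a martingale, $\E|m_{a'}-m_a|^2\le q(a+\eta,k)-q(a,k)$ on this interval. Therefore
\[
\E\big||m_a|^2-q(a,k)\big|\le C\sqrt{q(a+\eta,k)-q(a,k)}+\frac{C}{\eta\sqrt d}.
\]
The first term has integral $O(\sqrt\eta)$ over $[0,\bar a]$. Taking $\eta=d^{-1/4}$ and using \eqref{eq:thermal} proves (i).

(ii) Since $|Y_a|^2/d^2\to a^2\Delta+a$, Laplace's method on the sphere gives
\begin{align}
F(a,0)&\to\max_{|r|<1}\Big\{2r\sqrt{a\Delta(1+a\Delta)}+\log(1-r^2)\Big\}-a\Delta\notag\\
&=a\Delta-\log(1+a\Delta)=\max_{0\le\lambda<\Delta}\big\{a\lambda+\lambda/\Delta+\log(1-\lambda/\Delta)\big\}.\label{eq:F0}
\end{align}
The convergence is locally uniform because $F$ is $\Delta$-Lipschitz in $a$.

Put $\delta=\theta^2/d$, so that $n\delta\to\beta$. Given the present data, the next unlabeled sample has density $\langle L_\mu\rangle$. For $u\ge-1$ we have $|(1+u)\log(1+u)-u-u^2/2|\le|u|^3$. Together with \eqref{eq:L} and \eqref{eq:xi}, this gives
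\begin{equation}\label{eq:increment}
F(a,k+1)-F(a,k)=\frac2d\,\E\,\E_\gamma\big[\langle L_\mu\rangle\log\langle L_\mu\rangle\big]=\delta\big(\E\langle\xi(R)\rangle+O(\theta)\big).
\end{equation}

We now exchange the unlabeled samples, one at a time, for Gaussian observations. Let $a$ range over a bounded interval $J$, and define backward in $k$
\[
a_n=a,\qquad q_k=q(a_{k+1},k),\qquad a_k=a_{k+1}+\delta\kappa(p_k).
\]
Here either all $p_k$ equal a constant $p\in[0,\Delta)$, or $p_k=q_k$ for all $k$. In both cases the $a_k$ are bounded by some $\bar a$, and $a_k-a$ is nondecreasing in $a$. Hence $\int_J\varphi(a_k)\,\dd a\le\int_0^{\bar a}\varphi$ for every $\varphi\ge0$. We apply this to $\omega(\cdot,k)$, and to $q(\cdot+\delta\kappa(\Delta),k)-q(\cdot,k)$, whose integral is $O(\delta)$. Summing $F(a_{k+1},k+1)-F(a_k,k)$ over $k$, and using \eqref{eq:increment} and $\partial_aF=q$, we obtain
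\begin{equation}\label{eq:sumrule}
F(a,n)=F(a_0,0)+\delta\sum_{k<n}\big[\xi(q_k)-\kappa(p_k)q_k\big]+o(1)\quad\text{in }L^1(J).
\end{equation}

The function $\xi$ is convex on $[0,\Delta]$. If $p_k=p$, each bracket is at least $\xi(p)-\kappa(p)p$. Choosing $\lambda=p$ in \eqref{eq:F0} then bounds the right side of \eqref{eq:sumrule} below by $\Psi_a(p)+o(1)$. If $p_k=q_k$, then \eqref{eq:F0} and the inequality $\xi(q_k)+\kappa(q_k)(\lambda-q_k)\le\xi(\lambda)$ bound it above by $\max\Psi_a+o(1)$. Since $F$ is Lipschitz and $J$ is arbitrary, $F(a,n)\to\max\Psi_a$ for every $a$. By convexity in $a$, the limit points of $q(a,n)$ are subgradients of $a\mapsto\max\Psi_a$. These subgradients form the convex hull of the maximizers.
\end{proof}

\subsection{The Upper Bound}
\begin{proof}[Proof of Theorem \ref{thm:opt}(a)]
We use the standardized model with the uniform prior, in which the extra knowledge is constant. The labeled positives are equivalent to their sum together with a set $D_0$ of $\nP-1$ independent draws from $N(0,I-c\mu\mu^\top)$. After multiplication by $1-\theta$, the sum is within $O(\theta)$ in total variation of $Y_a$ with $a=\nP(1-\theta)^2/d\to\alpha$. We replace it by $Y_a$.

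Let $\tilde q(a)$ be $\E|m_a|^2$ for $D=(X,D_0)$. By conditional independence,
\[
0\le I(\mu;X,D_0,Y_a)-I(\mu;X,Y_a)\le I(\mu;D_0)\le\nP\,\E\,\mathrm{KL}\big(N(0,I-c\mu\mu^\top)\,\|\,\gamma\big)=O(d\theta^2).
\]
By \eqref{eq:immse}, the integrals of $\tilde q$ and $q(\cdot,n)$ over any interval differ by $o(1)$. Monotonicity gives $\tilde q(\alpha+2\epsilon)\le q(\alpha+3\epsilon,n)+o(1)$. Independent Gaussian observations add their parameters $a$, so Lemma \ref{lem:rank} yields
\[
\E\,\AUL(g)\le\sA\big(q(\alpha+3\epsilon,n)\big)+o(1).
\]
All maximizers of $\Psi_a$ tend to $\lopt$ as $a\to\alpha$. Lemma \ref{lem:overlap}(ii), followed by $\epsilon\to0$, proves the bound on average over $\mu$. For each $d$, choose a $\mu$ at which the expected AUL is at most this average.
\end{proof}

\subsection{Attaining the Bound}
The Bayes rule above uses the population mean and covariance. Their sample versions have errors of order $\theta$, which is also the size of the signal in \eqref{eq:L}. We show that these errors can be guessed well enough with probability $e^{-o(d)}$, and that a few held-out positives recognize a good guess.

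\begin{proof}[Proof of Theorem \ref{thm:opt}(b)]
Suppose first that $\theta$ and the standardized $|\mu|$ are known. Let $\bar x$ and $S$ be the mean and covariance of the unlabeled sample, normalized by $n$. Whiten all data by $x\mapsto S^{-1/2}(x-\bar x)$, so that $X$ becomes $W=(X-\one\bar x^\top)S^{-1/2}$. Fix a small $\eta>0$ and hold out $\lceil\sqrt\eta\,d\rceil$ positives. Let $\bar x_{\rm P}$ be the mean of the other $\nP'$ positives, and $\tilde x_{\rm P}$ its whitened version.

A \emph{candidate} is generated as follows. Draw $(\bar x_*,S_*)$ from the law of $(\bar x,S)$ under $Q=\gamma^{\otimes n}$, and set
\[
X_*=\one\bar x_*^\top+WS_*^{1/2},\qquad \zeta\sim N(\tilde x_{\rm P},\sigma^2I/d),\qquad a=\frac{(1-\theta)^2}{d/\nP'+\sigma^2}.
\]
The candidate is the unit vector $m_a/|m_a|$ computed from $D=X_*$ and $Y_a=ad\zeta/(1-\theta)$. We choose $\sigma^2\in[\eta,2\eta]$ to minimize $\omega(a,n)$, which then tends to zero by Lemma \ref{lem:overlap}(i). The method draws $\lceil e^{\eta d}\rceil$ candidates and keeps the candidate $w$ having the largest inner product with the whitened held-out mean. It outputs $g(x)=w^\top S^{-1/2}x$.

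An affine change of the features only rotates the whitened data, and the method is equivariant in law under rotations. We may therefore work in a standardized model with fixed $\mu$. There $|\bar x|$ and $\|S-I\|$ are $O_P(\theta)$, and $\AUL(g)=\Phi(w^\top\mu/\sqrt2)+o_P(1)$. Call $w$ \emph{good} if $w^\top\mu\ge\sqrt{\lopt}-\epsilon$. By a Gaussian union bound, the held-out mean estimates $w^\top\mu$ within $2\eta^{1/4}$ for all candidates, with probability tending to one. It suffices to show that some candidate is good.

As in part (a), we may take $\bar x_{\rm P}$ to have covariance $I/\nP'$. Suppose that $(\bar x_*,S_*,\tilde x_{\rm P})$ were replaced by the true $(\bar x,S,\bar x_{\rm P})$. Then $m_a$ would be the posterior mean of Lemma \ref{lem:overlap}. The true $\mu$ is distributed as a posterior draw, so $m_a^\top\mu$ and $|m_a|^2$ would both equal $q(a,n)+o_P(1)$. By symmetry this holds for each fixed $\mu$. For small $\eta$, Lemma \ref{lem:overlap}(ii) and monotonicity of $q$ show that this ideal candidate is good with probability tending to one.

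Let $\mathcal L=\prod_iL_\mu(x_i)$ and $\bar{\mathcal L}=\E_Q[\mathcal L\mid W]$. Under $Q$, the matrix $W$ is independent of $(\bar x,S)$. Hence $\mathcal L/\bar{\mathcal L}$ is the true conditional density of $(\bar x,S)$ given $W$, relative to its law under $Q$. We prove below that
\begin{equation}\label{eq:guess}
\Pr\big[\mathcal L/\bar{\mathcal L}\le e^{\eta d/4}\big]\to1.
\end{equation}
It follows that, with probability tending to one over $(W,\bar x_{\rm P})$, a candidate whose $\zeta$ is centered at $\bar x_{\rm P}$ is good with probability $p\ge\frac12e^{-\eta d/4}$. By Cauchy--Schwarz, moving the center to $\tilde x_{\rm P}$ leaves a probability of at least
\[
p^2\exp\big(-d|\tilde x_{\rm P}-\bar x_{\rm P}|^2/\sigma^2\big)\ge e^{-\eta d/2-o_P(d)}.
\]
So one of the $\lceil e^{\eta d}\rceil$ candidates is good, with probability tending to one.

To prove \eqref{eq:guess}, write $v=\mu/|\mu|$ and $f_\mu(x)=f(v^\top x)$. Norms of functions are taken in $L^2(N(0,1))$. Choose a fixed $h$ with bounded second derivative, orthogonal to $1,s,s^2$, such that $\beta\|f-h\|^2\le\eta/8$ for large $d$. Such an $h$ is obtained from a smooth truncation of the limit of $f$ by subtracting a quadratic. Put
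\[
r(W)=\exp\Big(\theta\sum_ih((Wv)_i)-n\theta^2\|h\|^2/2\Big).
\]
Under $Q$, the vector $s=Wv$ is uniform on $\{s\perp\one,\ |s|^2=n\}$. A standard Gaussian vector can be written as $z=\bar z\one+\hat\sigma s$, with $(\bar z,\hat\sigma)$ independent of $s$. The event $|\bar z|,|\hat\sigma-1|\le n^{-1/2}$ has probability bounded below, and on it $\sum_i|h(z_i)-h(s_i)|\le C\sqrt n$. Hence
\[
\E_Qr\le Ce^{C\theta\sqrt n}\big(\E e^{\theta h(z_1)}\big)^ne^{-n\theta^2\|h\|^2/2}=e^{o(d)}.
\]
Under the true law, it follows that $\Pr[\bar{\mathcal L}<e^{-\eta d/8}r]\le e^{-\eta d/8}\E_Qr\to0$.

Next, \eqref{eq:L} and Chebyshev's inequality give
\[
\log\mathcal L=n\theta^2\|f\|^2/2+o_P(d),\qquad \theta\sum_ih((Xv)_i)=n\theta^2\,\E[f(z_1)h(z_1)]+o_P(d).
\]
We can replace $Xv$ by $Wv$ in the last sum. Indeed, $Wv-Xv=Xv'+b\one$ with $|v'|,|b|=O_P(\theta)$. Gaussian integration by parts gives $\E h'(z_1)=\E z_1h'(z_1)=0$. Thus $X^\top h'(Xv)$ and $\one^\top h'(Xv)$ have means of size $O(n\theta)$ and fluctuations of size $O_P(\sqrt{nd})=O_P(n\theta)$. By Taylor's formula, the replacement changes $\theta\sum_ih$ by $O_P(n\theta^3)=o_P(d)$. Therefore
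\[
\log(\mathcal L/r)=n\theta^2\|f-h\|^2/2+o_P(d)\le\eta d/16+o_P(d),
\]
and \eqref{eq:guess} follows.

Finally, suppose that $\theta$ and $|\mu|$ are unknown. Pool the candidates over all valid parameters for which $n\theta^2/d$ and $|\mu|^2$ are multiples of $1/d$ in $(0,d]$. Moving to the nearest grid point costs a squared Hellinger distance of $O(\theta^2/d^2)$ per unlabeled sample and $O(1/d^2)$ per positive sample. It thus changes the law of the data by $o(1)$. The extra factor $d^4$ in the number of candidates does not affect the union bound.
\end{proof}

The maximizer satisfies $\lopt=\Lambda(\alpha+\beta\kappa(\lopt))$. In other words, the optimal AUL is the one that $\nP+n\theta^2\kappa(\lopt)$ labeled positives would give if the negative class were known.

\section{Design of Iterated Tagging}\label{sec:tag}
The method of the previous section takes exponential time. Here we design an efficient method and compute its AUL.

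\subsection{Overview}
As in ProbTagging \cite{jiang}, every unlabeled sample receives random tags according to its similarity to the positives, and several tagged data sets are averaged. We make three choices.
\begin{enumerate}
\item The similarity is the likelihood ratio of the current model, capped and scaled to $[0,1]$. It does not involve the class prior.
\item The part of the tags explained by earlier scores and tags is removed. The falsely tagged negatives would otherwise return the current model with much greater weight than the signal.
\item Each round produces a new direction, and a few held-out positives decide how the directions are combined.
\end{enumerate}

\subsection{Algorithm}
The parameters are a number of directions $T$, a cap $M$ and an ensemble size $K$.

\subsubsection{Three Steps of Iterated Tagging}
\textbf{Step 1}. Use $\lceil\sqrt{nd}\rceil$ unlabeled samples to center and whiten all data, and then discard them. We still write $X$ and $n$ for the remaining whitened samples and their number. Hold out $\lceil\sqrt{\nP}\rceil$ positives, with whitened mean $\bar x_{\rm H}$. Let $v_1$ be the unit vector along the whitened mean of the other positives. Once $v_1,\dots,v_t$ are available, put
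\[
\hat\rho_j=v_j^\top\bar x_{\rm H},\qquad w_t=\sum_{j\le t}\hat\rho_jv_j.
\]

\textbf{Step 2}. For $t=1,\dots,T-1$, compute the similarities
\[
\mathit{Cred}_t(i)=\min\big\{1,\ M^{-1}\exp\big(w_t^\top x_i-|w_t|^2/2\big)\big\}.
\]
Generate $K$ data sets, tagging $x_i$ positive in each of them independently with probability $\mathit{Cred}_t(i)$. Let $\tau_t(i)$ be its fraction of positive tags. Let $u_t\in\R^n$ be the least squares residual of $\tau_t$ on
\begin{equation}\label{eq:regressors}
\one,\quad Xv_1,\dots,Xv_t,\quad\tau_1,\dots,\tau_{t-1},
\end{equation}
scaled to unit length. Set $v_{t+1}=X^\top u_t/|X^\top u_t|$.

\textbf{Step 3}. Output $g(x)=w_T^\top x$, applied to the whitened $x$.

The vectors $u_t$ are orthonormal by construction, and so are the vectors $v_t$. If a vector to be normalized is zero, the output is arbitrary.

\subsubsection{Parameter Selection}
All three parameters can be constants independent of $d$ and $\theta$.

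\begin{theorem}\label{thm:tag}
Assume \eqref{eq:model} and \eqref{eq:regime}. For every $T$ and $\epsilon>0$ there is $M_0=M_0(T,\epsilon,\alpha,\beta,\Delta)$ such that, for all fixed $M\ge M_0$ and $K\ge M^3$ and on every admissible sequence,
\[
\Pr\big[\,|\AUL(g)-\sA(\lambda_T)|>\epsilon\,\big]\to0.
\]
In particular, iterated tagging comes arbitrarily close to $\sA(\ltag)$ in polynomial time.
\end{theorem}
\begin{proof}
Write $U\approx U'$ if, for each $\epsilon>0$, we have $\Pr[|U-U'|>\epsilon]\to0$ for all sufficiently large $M$. Put $\rho_j=\sqrt{\lambda_j-\lambda_{j-1}}>0$. We prove by induction that $\mu^\top v_j\approx\rho_j$.

Step 1 discards $o(n)$ samples, and their number is much larger than $d$. A whitened sample therefore has the form $A(y\mu+z-b)$, where $|b|$ and $\|A^\top A-I\|$ are $o_P(1)$. The algorithm is equivariant under rotations, so we may take $A$ symmetric with $\|A-I\|=o_P(1)$. Thus
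\[
X=(y\mu^\top+Z-\one b^\top)A,
\]
where $Z$ is a standard Gaussian matrix independent of $(y,A,b)$. Let $e_1,e_2,\dots$ be obtained from $Av_1,Av_2,\dots$ by Gram--Schmidt, so that $|e_j-v_j|=o_P(1)$. Let $E_t$ be the span of $e_1,\dots,e_t$, and $U_t$ the span of $u_1,\dots,u_t$.

The mean that defines $v_1$ has squared length $\Delta+1/\alpha+o_P(1)$, and its inner product with $\mu$ is $\Delta+o_P(1)$. This gives $\mu^\top v_1\approx\rho_1$. Let $\bar z$ be the noise in $\bar x_{\rm H}$. The vector $e_j$ depends on $\bar z$ only through $\Pi_{E_{j-1}}\bar z$, so $e_j^\top\bar z$ is a centered Gaussian with vanishing variance. Hence $\hat\rho_j=\mu^\top e_j+o_P(1)$ for every $j$.

\emph{Scores.} The algorithm reveals $Z$ in the order $Ze_1,Z^\top u_1,Ze_2,\dots$. At every stage, the block of $Z$ orthogonal to the revealed directions on both sides is still standard Gaussian. Adding independent Gaussian coordinates in the revealed directions, we can write
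\[
\Pi_{U_{j-1}}^\perp Ze_j=\Pi_{U_{j-1}}^\perp G_j,\qquad \Pi_{E_j}^\perp Z^\top u_j=\Pi_{E_j}^\perp g_j,
\]
where each $G_j\in\R^n$ and $g_j\in\R^d$ is standard Gaussian and independent of $y$ and the past. For $i<j$ we have $u_i^\top Ze_j=g_i^\top e_j$. Therefore $|Ze_j-G_j|^2=O_P(d)=o_P(n\theta)$, and
\begin{equation}\label{eq:scores}
Xv_j=G_j+(\mu^\top e_j)\,y+o_P(1).
\end{equation}
The error is measured in root mean square, both over all samples and over the hidden positives alone.

\emph{Tags.} Suppose that the induction claim holds up to $t$. For independent standard normal variables $N_1,\dots,N_t$, let
\[
\ell_j=\exp\Big(\sum_{i\le j}\rho_iN_i-\lambda_j/2\Big).
\]
Match the vectors $\one,Xv_j,M\tau_j$ with the variables $1,N_j,\ell_j$. We claim that their Gram matrix, divided by $n$, is $\approx$ the Gram matrix of these variables. We also claim that their averages over the hidden positives are $\approx$ the expectations of these variables when each $N_j$ is shifted by $\rho_j$.

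For fixed $M$, the similarity is a bounded Lipschitz function of the scores and of the $\hat\rho_j$, locally uniformly in the latter. The error in \eqref{eq:scores} can thus be dropped. The law of large numbers for the $G_j$ holds uniformly over the finitely many parameters $(\hat\rho_j,\mu^\top e_j)$ in a compact set. The resulting Gaussian expectations are continuous in these parameters, and converge uniformly to their uncapped versions as $M\to\infty$. Finally, the entries of $M(\tau_j-\mathit{Cred}_j)$ are bounded, conditionally independent and centered, with variance at most $1/(4M)$. This proves both claims.

The sequence $\tilde\ell_j=\ell_j-1-\sum_{i\le j}\rho_iN_i$ is a martingale. It is orthogonal to $1,N_1,\dots,N_t$, and $\E\tilde\ell_j^2=\kappa(\lambda_j)$. So the limiting Gram matrix of \eqref{eq:regressors} is nonsingular, and the residual of $\ell_t$ is $\tilde\ell_t-\tilde\ell_{t-1}$. Its second moment is $k_t=\kappa(\lambda_t)-\kappa(\lambda_{t-1})>0$. Its expectation after the shift is $\E[\ell_t(\tilde\ell_t-\tilde\ell_{t-1})]$, which also equals $k_t$. There are $(1+o_P(1))n\theta$ hidden positives, and hence
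\[
\frac{y^\top u_t}{\sqrt d}\approx\frac{n\theta k_t}{\sqrt{d\,nk_t}}\to\sqrt{\beta k_t}.
\]

\emph{The new direction.} Since $u_t\perp\one$, we have $X^\top u_t=Ar_t$ with $r_t=(y^\top u_t)\mu+Z^\top u_t$. Since $u_t\perp Xv_j$ for $j\le t$, the vector $r_t$ is orthogonal to $E_t$. Thus, exactly,
\[
r_t=\Pi_{E_t}^\perp\big((y^\top u_t)\mu+g_t\big).
\]
As $|\Pi_{E_t}^\perp\mu|^2\approx\Delta-\lambda_t$, we obtain
\[
\mu^\top v_{t+1}\approx\frac{\sqrt{\beta k_t}\,(\Delta-\lambda_t)}{\sqrt{1+\beta k_t(\Delta-\lambda_t)}}=\rho_{t+1}.
\]
The equality holds because \eqref{eq:recursion} gives $1/(\Delta-\lambda_{t+1})=1/(\Delta-\lambda_t)+\beta k_t$. This completes the induction.

It follows that $\mu^\top Aw_T\approx\lambda_T$ and $|Aw_T|^2\approx\lambda_T$. The AUC of $g$ is $\Phi\big(\mu^\top Aw_T/(\sqrt2|Aw_T|)\big)\approx\sA(\lambda_T)$, and its AUL differs from this by $O(\theta)$.
\end{proof}

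\section{Comparison with Other Training Methods}\label{sec:compare}
We compare iterated tagging with two families of methods, and then with the optimum of Section \ref{sec:opt}.

\subsection{Matrix--Vector Methods}
A \emph{method with $T$ products} is given the labeled positives, $\theta$, $\Delta$, and the mean and covariance of the unlabeled population. It has unlimited computing power, but reads $X$ only through $T$ adaptively chosen products $Xe$ or $X^\top u$. Examples are full-batch gradient methods for linear scores, power iterations, and tagging schemes that average the samples with any weights computed from earlier scores. Given the mean and covariance, iterated tagging needs a constant number of products. With $d$ products, a method can read all of $X$.

\begin{theorem}\label{thm:query}
Assume \eqref{eq:model} and \eqref{eq:regime}, with $(\alpha,\beta,\Delta)$ regular. For every method with $T=o(d)$ products there is an admissible sequence on which $\limsup\E\,\AUL(g)\le\sA(\ltag)$.
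\end{theorem}
\begin{proof}
Use the standardized model, with $\mu\sim N(0,\Delta I/d)$ conditioned on $\big||\mu|^2-\Delta\big|\le d^{-1/4}$. By regularity, there are $\bar\lambda\in(\ltag,\Delta)$ arbitrarily close to $\ltag$ and $\epsilon>0$ such that
\begin{equation}\label{eq:barrier}
\Lambda\big(\alpha+\epsilon+\beta\kappa(\bar\lambda)\big)<\bar\lambda.
\end{equation}
Let $D$ be everything that the method sees. Give it $Y_\epsilon$ as well, and append the query $Xe$ with $e=m_\epsilon/|m_\epsilon|$, counting it in $T$. At each stage let $E$ and $U$ be the spans of the right queries $e$ and the left queries $u$, and put $\lambda=|\Pi_E\mu|^2$. We show that $\lambda\le\bar\lambda$ throughout, with probability tending to one. Then $\E|m_\epsilon|=\E[\mu^\top m_\epsilon/|m_\epsilon|]\le\sqrt{\bar\lambda}+o(1)$, and Lemma \ref{lem:rank} proves the theorem.

We may assume that each new query is a unit vector orthogonal to $E$ or $U$, respectively. Its new information is $\Pi_U^\perp Xe$ or $\Pi_E^\perp X^\top u$. Put
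\[
\mu_\perp=\Pi_E^\perp\mu,\qquad\tilde y=y-\theta\one,\qquad b=\frac{\tilde y-cX\Pi_E\mu}{1-c\lambda}.
\]
Given $(\mu,y)$, the rows of $X$ are independent Gaussians with covariance $I-c\mu\mu^\top$. Conditioning on the past therefore gives the response laws
\begin{align}
\Pi_U^\perp Xe&\sim\Pi_U^\perp N\Big(\rho b,\ \Big(1-\frac{c\rho^2}{1-c\lambda}\Big)I\Big),&\rho&=e^\top\mu,\label{eq:right}\\
\Pi_E^\perp X^\top u&\sim N\Big(\sigma\mu_\perp,\ \Pi_E^\perp-\frac{c\,\mu_\perp\mu_\perp^\top}{1-c\lambda}\Big),&\sigma&=u^\top b.\label{eq:left}
\end{align}
Let $\Gamma$ be the sum of $\sigma^2$ over the left queries made so far. We bound $\lambda$ in terms of $\Gamma$, and then $\Gamma$ in terms of $\bar\lambda$.

\emph{Bounding $\lambda$.} Define a reference law by removing the conditioning on $|\mu|$, and by removing the rank-one terms from the covariances of the labeled positives and of \eqref{eq:left}. Halt if $\lambda$ exceeds $2\Delta$, which never occurs under the true law. Each change of covariance has density ratio at most $1+O(\theta)$. The true law thus has density at most $2e^{O(\theta(\nP+T))}=e^{o(d)}$ with respect to the reference law.

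Under the reference law, condition on $y$, $\Pi_E\mu$ and all observations. The past values of $\rho$, $b$ and $\sigma$ are then known. Hence $\mu_\perp$ is Gaussian on $E^\perp$, with isotropic precision
\[
P=d/\Delta+\nP(1-\theta)^2+\epsilon d+\Gamma.
\]
So $P|\mu_\perp|^2$ stochastically dominates $\chi^2_{d-T}$. For each fixed $\eta>0$, the probability that it falls below $(1-\eta)d$ at some stage is exponentially small in $d$. This remains true under the true law. As $|\mu_\perp|^2=|\mu|^2-\lambda$, we conclude that, simultaneously at all stages,
\begin{equation}\label{eq:feature}
\lambda\le\Lambda(\alpha+\epsilon+\Gamma/d)+o_P(1).
\end{equation}

\emph{Bounding $\Gamma$.} Stop just before answering a query that makes $\lambda>\bar\lambda$. We realize the stopped interaction using a new Brownian motion $B$ in $\R^n$. Put
\[
\tau(\lambda)=\frac\lambda{1-c\lambda},\qquad H(\tau)=\tilde y\tau+B(\tau),\qquad S(\lambda)=(1-c\lambda)H(\tau(\lambda)).
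\]
Answer a right query by $\Pi_U^\perp(S(\lambda+\rho^2)-S(\lambda))/\rho$, or by projected independent standard noise if $\rho=0$. Answer a left query by \eqref{eq:left} with fresh noise. By induction, $\Pi_U^\perp X\Pi_E\mu=\Pi_U^\perp S(\lambda)$, and so
\[
\Pi_U^\perp b=\Pi_U^\perp\big(\tilde y-cB(\tau(\lambda))\big).
\]
The increment of $S$ has conditional mean $\rho^2(\tilde y-cB(\tau(\lambda)))$ and covariance $\rho^2(1-c\rho^2/(1-c\lambda))I$. The construction therefore reproduces \eqref{eq:right}.

Let $\bar\tau=\tau(\bar\lambda)$. Let $\mathcal G$ be generated by $\mu$, the path of $H$ up to $\bar\tau$, the labeled positives, $Y_\epsilon$, the method's randomness, and the noise used when $\rho=0$. Given $\mathcal G$, the labels are independent Bernoulli variables with means
\[
p_i=\frac{\theta\ell_i}{1-\theta+\theta\ell_i},\qquad\ell_i=\exp\big(H_i(\bar\tau)-(1-2\theta)\bar\tau/2\big).
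\]
For a left query $u$ made at time $\tau=\tau(\lambda)$,
\begin{equation}\label{eq:three}
\sigma=u^\top\big(p-\theta\one-cB(\bar\tau)\big)+c\,u^\top\big(B(\bar\tau)-B(\tau)\big)+u^\top(y-p).
\end{equation}
We bound the sum of squares of each term over the left queries.

The variables $(p_i-\theta-cB_i(\bar\tau))/\theta$ are independent and identically distributed, with bounded fourth moments. They converge in law to $e^{N-\bar\lambda/2}-1-N$ with $N\sim N(0,\bar\lambda)$, whose second moment is $\kappa(\bar\lambda)$. By Bessel's inequality, the first term contributes at most $d\beta\kappa(\bar\lambda)+o_P(d)$. The second term involves a future Brownian increment, and contributes at most $c^2\bar\tau T$ in expectation.

The expected contribution of the third term is $J=\E|\Pi_U(y-p)|^2$, with the final $U$. Let $\mathcal I$ be the mutual information between $y$ and the responses, given $\mathcal G$. Right responses are determined by $\mathcal G$ and the past. A left response depends on $y$ only through the shift $(1+c\tau)\,u^\top(y-p)\,\mu_\perp$, and its noise covariance is at least $\frac12\Pi_E^\perp$. The Gaussian capacity bound, the chain rule and Jensen's inequality give
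\[
\mathcal I\le\tfrac T2\log(1+CJ/T).
\]
For a fixed projection $\Pi$ of rank at most $T$ and an independent standard Gaussian vector $z$, Hoeffding's lemma gives
\[
\E\big[e^{|\Pi(y-p)|^2}\mid\mathcal G\big]=\E\big[e^{\sqrt2\,z^\top\Pi(y-p)}\mid\mathcal G\big]\le\E e^{|\Pi z|^2/4}\le2^{T/2}.
\]
By the Donsker--Varadhan inequality, $J\le\mathcal I+\frac T2\log2$. Thus $J/T\le\frac12\log(2+2CJ/T)$, which forces $J=O(T)=o(d)$.

Minkowski's inequality in \eqref{eq:three} now gives $\Gamma/d\le\beta\kappa(\bar\lambda)+o_P(1)$ for the stopped interaction. If stopping occurs, apply \eqref{eq:feature} with the offending query included in $E$. This gives $\bar\lambda<\Lambda(\alpha+\epsilon+\beta\kappa(\bar\lambda))+o_P(1)$. By \eqref{eq:barrier}, stopping has probability tending to zero.
\end{proof}

\subsection{Convex Risk Minimization}
Fix $\eta>0$, and let $\hat w$ minimize
\[
\frac1n\sum_{i=1}^n\phi(w^\top x_i,w)+\eta|w|^2
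\]
over a ball of fixed radius centered at $0$. The function $\phi$ may depend on the labeled positives. We assume that it is $1$-Lipschitz in its first argument and that $w\mapsto\phi(w^\top x,w)$ is convex. This covers the class-balanced logistic loss and the pairwise logistic and hinge surrogates of the AUC.

\begin{proposition}\label{prop:erm}
Consider the standardized model under \eqref{eq:regime}, with $\mu$ uniform on the sphere $|\mu|^2=\Delta$. If $\Pr[|\hat w|\ge r]\to1$ for some $r>0$, then $g(x)=\hat w^\top x$ satisfies $\limsup\E\,\AUL(g)\le\sA(\lambda_1)<\sA(\ltag)$.
\end{proposition}
\begin{proof}
By the VC inequality for halfspaces, the empirical law of $v^\top x_i$ is within $O_P(\sqrt{d/n}+\theta)$ of $N(0,1)$ in Kolmogorov distance, uniformly over unit vectors $v$. Its second moment is uniformly $O_P(1)$, so the $1$-Wasserstein distance also tends to zero uniformly. Replacing the unlabeled sample by $\gamma$ therefore changes the objective by $o_P(1)$, uniformly in $w$.

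Let $w_0$ minimize the new objective. Strong convexity gives $|\hat w-w_0|=o_P(1)$, so the two AULs differ by $o_P(1)$. The vector $w_0$ uses no unlabeled samples. The averaged bound in the proof of Theorem \ref{thm:opt}(a) thus applies to it with any regular $\beta$, and $\lopt\to\lambda_1$ as $\beta\to0$.
\end{proof}

\subsection{Discussions}
It remains to compare $\ltag$ with $\lopt$.

\begin{proposition}\label{prop:phase}
\begin{enumerate}
\item[(i)] If $\alpha\ge\max\{1/4,1/\Delta\}$, then every $\beta$ is regular and $\ltag=\lopt$. For any other $\alpha$, the same holds for all $\beta$ outside a compact subinterval of $(0,\infty)$.
\item[(ii)] Fix $\Delta$, and let $\alpha\to0$ with $\alpha\beta\Delta^4\to r\in(0,\infty)$. Then every maximizer of $\Psi_\alpha$ tends to $\Delta$, while
\[
\frac{\ltag}{\lambda_1}\to\frac2{1+\sqrt{1-2r}}\quad\text{if }r<\tfrac12,\qquad\qquad\ltag\to\Delta\quad\text{if }r>\tfrac12.
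\]
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By \eqref{eq:b}, the stationary points solve $\beta_*(\lambda)=\beta$ on $(\lambda_1,\Delta)$. On this interval $\beta_*$ is positive, with limits $0$ and $\infty$. Since $\kappa'/\kappa=1+\lambda/\kappa\le1+2/\lambda$,
\[
(\log\beta_*)'>\frac1{\lambda-\lambda_1}+\frac1{\Delta-\lambda}-1-\frac2{\lambda_1}\ge4\alpha-1+\frac2\Delta-\frac2{\alpha\Delta^2}.
\]
Under the stated condition, $\beta_*$ is strictly increasing. In general it is strictly increasing near both endpoints, so small and large $\beta$ give a single, simple root.

(ii) The first claim holds because $\beta\to\infty$ and $\xi$ is strictly increasing. Locally uniformly in $z\ge0$,
\[
\Psi_\alpha'(\alpha\Delta^2z)/\alpha\to1-z+rz^2/2.
\]
For $r<1/2$, the first root is simple and equals $2/(1+\sqrt{1-2r})$. Also $\lambda_1\sim\alpha\Delta^2$. For $r>1/2$, note that every stationary point satisfies
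\[
\frac\lambda{\Delta(\Delta-\lambda)}=\alpha+\beta\kappa(\lambda)\ge\alpha+\beta\lambda^2/2\ge\lambda\sqrt{2\alpha\beta}.
\]
Hence $\lambda\ge\Delta(1-1/\sqrt{2r})-o(1)$. Then $\beta\kappa(\lambda)\to\infty$, and so $\lambda\to\Delta$.
\end{proof}

Under (i), iterated tagging approaches the best AUL of all methods. For example, take $\Delta=4$ and $\alpha=\beta=1/4$. Evaluating \eqref{eq:recursion} gives an AUL of $0.841$ from the labeled positives, which also bounds the risk minimizers of Proposition \ref{prop:erm}. Tagging gives $0.919$, and the oracle gives $0.921$. Under (ii) with $r<1/2$ and regular parameters, the data contain enough information to approach the oracle, but no method with $o(d)$ products can extract it.

In the sampling model of \cite{jiang}, the class prior is $\theta_{\rm P}$ and each positive is labeled with probability $\theta_{\rm O}$. Conditioning on the number of labels gives our model with $\theta=\theta_{\rm P}(1-\theta_{\rm O})/(1-\theta_{\rm P}\theta_{\rm O})$, and $\beta/\alpha$ is the limit of $\theta_{\rm P}(1-\theta_{\rm O})^2/\theta_{\rm O}$. For bounded class separation, hidden positives therefore begin to matter when the labeling probability falls to the order of the class prior.

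The Gaussian assumption is essential to these conclusions. The gain comes from a deviation of order $\theta$ in the shape of the unlabeled population, so a modeling error of the same order in the negative class can mask it. Our theorems do not cover the nearest-neighbor and boosted-tree implementation in \cite{jiang}. Theorem \ref{thm:query} restricts access to the data, and is not a lower bound for all polynomial-time algorithms.

\section{Conclusion}\label{sec:conclusion}
For high-dimensional Gaussian PU data with a vanishing class prior and an unknown common covariance, one scalar function describes both what can be learned and what tagging learns. At regular parameters, its maximizer gives the minimax AUL. Its first stationary point gives the AUL of iterated tagging, which no method with $o(d)$ matrix--vector products can exceed. The two coincide once there are $\max\{1/4,1/\Delta\}\,d$ labeled positives. It remains open whether any polynomial-time method can close the gap when they differ, and how much of the gain survives when the negative class is only approximately Gaussian.

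\end{document}
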